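# In-context classification with weight decay: Spectrum and logit law of fully parameterised linear attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Rysmakhanov, Letey, Lu, Zavatone-Veth and Pehlevan used a heuristic cavity argument to predict the test logit of a reduced, ridge-penalised linear-attention classifier trained on $n\propto d^2$ prompts of length $\ell\propto d$. We prove a more general theorem. It describes the global minimisers of the full non-convex model under any lower semicontinuous penalty that is monotone under weak majorisation of singular values. This includes ordinary weight decay on the query, key and value matrices. The theorem gives the training objective, the spectrum of the learned matrix, and the joint law of the test logit and label. The predicted equations are a special case, and we also prove the predicted separability boundary. Weight decay behaves differently from ridge: it soft-thresholds the spectrum, collapses the model discontinuously, and produces more estimation noise at equal signal gain when prompts are plentiful. In that regime an operator-norm constraint halves the noise.

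## 1 Introduction

A model learns in context when it solves a new task from the examples in its prompt. Most exact descriptions of this ability concern a *reduced* linear-attention model, in which the value matrix reads only the labels and the query and key matrices are merged. Training is then convex, and a ridge penalty is placed on the merged matrix (Lu et al., 2025).

Rysmakhanov et al. (2026) carried this programme over to logistic classification. They predicted self-consistency equations, a Gaussian law for the test logit, and a separability boundary. Their derivation is explicitly heuristic and assumes, among other things, that the order parameters concentrate. They compared it numerically with a model whose matrices $Q,K,V$ are all trained under a small weight decay, but their theory does not cover that model.

Other work leaves this gap open. Gu, Xu and Zdeborová (2026) treat nonlinear readouts of the reduced model by the replica method. Frei and Vardi (2025) and Yoon and Yun (2026) prove error bounds, rather than limits, for reduced max-margin classifiers. Weight decay on a product of matrices is known to induce a nuclear norm (Srebro et al., 2004). The resulting soft-thresholded spectra have been computed for quadratic networks and tied attention with a fixed teacher (Erba et al., 2025; Boncoraglio et al., 2025). The universality theorem of Montanari and Saeed (2022) restricts the parameters to directions with Gaussian projections, and low-rank attention matrices violate this restriction.

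Here we characterise the full model with no such restriction, and obtain the following results.

- One variational problem gives the objective, spectrum and logit law for every penalty in a large spectral class (Result 3). The penalty need not be convex.
- The equations and the boundary predicted by Rysmakhanov et al. are correct. Without a penalty, they also hold for the full model (Results 2 and 4).
- Weight decay obeys different equations, which lead to rank loss and a discontinuous collapse (Results 1 and 5).
- The anisotropy is of order $d^2/n$, a rate observed but left unproved by Rysmakhanov et al. We find its constant for ridge, weight decay and an operator-norm cap (Result 6).

The proof uses Gordon's (1985) comparison, with the convex duality of Thrampoulidis et al. (2015) and error terms of the kind found by Chatterjee (2005) and Peccati and Turchi (2021). Two further devices appear in work on ellipsoid fitting. Misiakiewicz and Wen (2026) split off a low-rank part and compare only the remainder. Koehler and Sohn (2026) correct an approximate fit after bounding its residuals by leave-one-out.

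## 2 Data and model setup

**Data generation.** We use the data model of Rysmakhanov et al. Each prompt has its own task $w$, uniform on the unit sphere of $\mathbb R^d$. The covariates $x_1,\dots,x_\ell,x_{\rm q}$ are independent $\mathcal N(0,I_d)$ vectors. Each receives an independent $\mathrm{Bernoulli}(\sigma(\beta w^\top x))$ label, where $\sigma$ is the sigmoid and $\beta>0$.

**Model and estimator.** With tokens $\mathbf z_i=(x_i,y_i)$ and $\mathbf z_{\rm q}=(x_{\rm q},0)$, the logit is
$$r=\frac1\ell\sum_{i=1}^\ell\langle Q\mathbf z_{\rm q},K\mathbf z_i\rangle(V\mathbf z_i)_{d+1},\qquad Q,K,V\in\mathbb R^{(d+1)\times(d+1)}.$$
Write the last row of $V$ as $cv^\top$, where $c\in\mathbb R$, $v=(\sqrt{1-\eta}\,\mathbf e,\sqrt\eta)$, $\eta\in[0,1]$ and $\mathbf e\in\mathbb R^d$ is a unit vector. Then
$$r=x_{\rm q}^\top TSv,\qquad T=c\,(Q^\top K)_{1:d,:},\qquad S=\frac1\ell\sum_i\mathbf z_i\mathbf z_i^\top.$$
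The *full model* optimises over all $(T,v)$. The *reduced model* fixes $\eta=1$. In the notation of Rysmakhanov et al., it has $T=[dA\ \ \mathbf a]$.

**Penalties.** A *profile* is a nonnegative, nonincreasing function $p\in L^2(0,1)$. A matrix with singular values $s_1\ge\dots\ge s_d$ has profile $p_T(x)=s_{\lceil xd\rceil}$. Write $p\preceq p'$ if $\int_0^xp\le\int_0^xp'$ for every $x$.

A *spectral penalty* is a map $\Omega$ from profiles to $[0,\infty]$ that vanishes at $0$, is nondecreasing for $\preceq$, and is lower semicontinuous in $L^1$. It is *confining* if $\int p$ is bounded on $\{\Omega\le1\}$. Three confining examples, with positive parameters, are:

- ridge, $\Omega(p)=\frac\lambda2\int p^2$;
- weight decay, $\Omega(p)=\gamma(\int p)^{2/3}$;
- the cap, which is $0$ if $\sup p$ is at most a given level and $\infty$ otherwise.

The second is the penalty $\frac{\gamma}{3d^{2/3}}(\|Q\|_F^2+\|K\|_F^2+\|V\|_F^2)$ minimised over factorisations of $(T,v)$. Indeed, the least value of the bracket is $\inf_{c>0}(2\|T\|_*/c+c^2)=3\|T\|_*^{2/3}$.

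**Training objective.** Given $n$ independent prompts with query labels $y_\mu$, we minimise
$$\mathcal L(T,v)=\frac1n\sum_{\mu=1}^nf_{y_\mu}(r_\mu)+\Omega(p_T),\qquad f_y(r)=\log(1+e^r)-yr.$$
A *near-minimiser* satisfies $\mathcal L\le\inf\mathcal L+\varepsilon_d$, for an arbitrary fixed sequence $\varepsilon_d\to0$.

**Asymptotic assumptions.** We let $d\to\infty$ with $\ell=\lfloor\alpha d\rfloor$ and $n=\lfloor\tau d^2\rfloor$. Test prompts have length $\lfloor\alpha_{\rm test}d\rfloor$. The abbreviation w.h.p. means with probability tending to one.

## 3 High-dimensional characterisation

The empirical order parameters are the label weight $\widehat\eta$, the profile $p_T$, and
$$\widehat a_1=\frac1d\sum_{j\le d}T_{jj},\qquad\widehat a_2=\frac1d\|T\|_F^2.$$
Let $G_{\rm q},G,G_{\rm tr},G_\perp$ be independent standard Gaussians, and let $Y\sim\mathrm{Bernoulli}(\sigma(\beta G_{\rm q}))$ given all of them. Set
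$$\mathcal C=\mathbb E[G\sigma(\beta G)],\quad\Delta_\eta=\eta\mathcal C^2+\frac{2-\eta}{2\alpha},\quad\Delta=\Delta_1,\quad X=\mathcal CG_{\rm q}+\frac{G_{\rm tr}}{\sqrt{2\alpha}}.$$

### 3.1 The limiting problem

Let $W$ be a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. The singular value distribution of $aI+bW$ converges almost surely to a deterministic law (Dozier and Silverstein, 2007). We write $p_{a,b}$ for its profile. The Stieltjes transform $g(x)=\int(p_{a,b}^2-x)^{-1}$ solves $1/g=a^2/(1+b^2g)-(1+b^2g)x$.

A *state* is a tuple $(\eta,p,a_1,\kappa)$, with $\eta\in[0,1]$, $p$ a profile and $\kappa\ge0$, such that
$$aa_1+b\kappa\le\int p\,p_{a,b}\qquad\text{for all }a,b\in\mathbb R.\tag{1}$$
Here $a_1$ and $\kappa$ represent the overlaps of the learned matrix with the identity and with the training noise. With $a_2=\int p^2$, define
$$z=a_1\mathcal C\sqrt\eta\,G_{\rm q}+\sqrt{a_2\Delta_\eta-a_1^2\mathcal C^2\eta}\;G,\qquad\varrho=\kappa\sqrt{\Delta_\eta/\tau}.\tag{2}$$
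The energy of the state is
$$\mathcal E=\mathcal D(z,\varrho)+\Omega(p),\qquad\mathcal D(z,\varrho)=\min_{\|R-z\|_2\le\varrho}\mathbb Ef_Y(R),\tag{3}$$
where $R$ ranges over random variables. A related Hilbert-space formulation is used by Koriyama and Bellec (2025). The optimal $R$ is determined, together with a scalar $s\ge0$, by
$$R+s\xi=z,\qquad\xi=\sigma(R)-Y,\qquad s\|\xi\|_2=\varrho.\tag{4}$$
For the reduced model, only states with $\eta=1$ are allowed.

### 3.2 Finite-sample results: order parameters

**Result 1: Self-consistency equations.** *Let $\Omega(p)=\int\psi(p)+\gamma(\int p)^{2/3}$, where $\gamma\ge0$ and $\psi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $\psi(0)=0$. At a minimising state with $p\ne0$, put*
$$m=\mathbb E\frac{\sigma'(R)}{1+s\sigma'(R)},\quad a=\beta\mathcal C\sqrt\eta\,\mathbb E\big[\xi(\sigma(\beta G_{\rm q})-Y)\big],\quad b=\sqrt{\frac{\Delta_\eta}\tau}\|\xi\|_2,\quad\theta=\frac{2\gamma}{3(\int p)^{1/3}}.$$
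*Let $j(x)$ and $h(x)$ be the maximum and the maximiser over $y\ge0$ of $(x-\theta)y-\frac12\Delta_\eta my^2-\psi(y)$. With $j$ held fixed, let $J(a',b')=\int j(p_{a',b'})$. Then*
$$p=h(p_{a,b}),\qquad a_1=\partial_aJ(a,b),\qquad\kappa=\frac{\tau sb}{\Delta_\eta}=\partial_bJ(a,b).\tag{5}$$
*Two such states coincide if they have the same $\eta$ and the same $\gamma\int p$.*

Without a penalty, a minimiser need not exist. The boundary predicted by Rysmakhanov et al., modelled on that of Candès and Sur (2020), is
$$\tau_c^{-1}=\inf_{t\in\mathbb R}\mathbb E\big[\big((1-2Y)(tX+G_\perp)\big)_+^2\big].\tag{6}$$

**Result 2: Solution existence boundary.** *Let $\Omega=0$, in either model. If $\tau>\tau_c$, a minimiser exists w.h.p. If $\tau<\tau_c$, the training prompts are strictly separable w.h.p., so no minimiser exists.*

### 3.3 Finite-sample results: spectrum, test logit and test error

The following is the main result.

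**Result 3: Characterisation of the trained model.** *Let $\Omega$ be a spectral penalty, and suppose that it is confining or that $\tau>\tau_c$. In either model, $\mathcal E$ attains its minimum, $\mathcal L$ does so w.h.p., and $\min\mathcal L\to\min\mathcal E$ in probability. The following limits hold in probability, uniformly over near-minimisers.*

*(i) With the infimum taken over minimising states,*
$$\inf\big\{|\widehat\eta-\eta|+|\widehat a_1-a_1|+\|p_T-p\|_{L^2}\big\}\to0.$$

*(ii) For a test prompt, let $G_{\rm q}=w^\top x_{\rm q}$. There is a standard Gaussian $G$, independent of $(G_{\rm q},y_{\rm q})$, such that $\mathbb E_{\rm test}|r-R_{\rm test}|\to0$, where*
$$R_{\rm test}=\widehat a_1\mathcal C\sqrt{\widehat\eta}\,G_{\rm q}+G\sqrt{\frac{(2-\widehat\eta)\,\widehat a_2}{2\alpha_{\rm test}}+\widehat\eta\,\mathcal C^2(\widehat a_2-\widehat a_1^2)}.\tag{7}$$

If the minimising state is unique and $p\neq0$, the hats may be removed in (7). The test cross-entropy then tends to $\mathbb Ef_Y(R_{\rm test})$, since $f_y$ is Lipschitz. The classification error tends to $\mathbb P(\mathbf 1\{R_{\rm test}\ge0\}\ne Y)$, since $R_{\rm test}$ has a density.

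**Result 4: The reduced ridge model.** *Let $\lambda>0$, or let $\lambda=0$ and $\tau>\tau_c$. Define $R$ by $R+s(\sigma(R)-Y)=a_1X+\sqrt{\Delta(a_2-a_1^2)}\,G_\perp$, and let $\chi=\mathbb E(1+s\sigma'(R))^{-1}$. The system*
$$\chi-\frac{\lambda s}\Delta=1-\frac1\tau,\qquad a_1=\frac{\mathbb E[RX]}{\Delta+s\lambda},\qquad a_2=\frac{\mathbb ER^2-(\Delta(1-\chi)+s\lambda)a_1^2}{\Delta\chi+s\lambda}\tag{8}$$
*has exactly one solution with $s>0$ and $a_2\ge a_1^2$. For the reduced estimator with penalty $\frac{\lambda d}2(\|A\|_F^2+\|\mathbf a\|^2)$, we have $\|\mathbf a\|\to0$ and*
$$(\widehat\eta,\widehat a_1,\widehat a_2,p_T)\to\Big(1,\,a_1,\,a_2,\,p_{a_1,\sqrt{a_2-a_1^2}}\Big)\tag{9}$$
*in probability, and (7) holds. For $\lambda=0$, (7) and (9) also hold for the full model, with no penalty or with weight decay $\gamma_d\to0$.*

The system (8) is that of Rysmakhanov et al., and (7) at $\widehat\eta=1$ is their logit law. The last sentence of Result 4 accounts for the agreement they observed under very small weight decay.

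## 4 Findings

**Collapse and rank loss.** Under ridge, the limiting reduced model is nonzero and of full rank at every $\lambda$. Neither property survives under weight decay.

**Result 5: Weight decay.** *Consider the full model with weight decay $\gamma>0$, and let $L=\mathcal C^2+\sqrt{\max(\Delta_0,\Delta_1)/\tau}$. There is a $\gamma_c\in(0,\infty)$ such that every minimising state has $p=0$ when $\gamma>\gamma_c$. When $\gamma<\gamma_c$, every minimising state has the following properties.*

*(a) $\int p\ge(\gamma/L)^3$, so the norm jumps to zero at $\gamma_c$.*

*(b) $p=(p_{a,b}-\theta)_+/(\Delta_\eta m)$. If $\tau+\beta\sqrt\tau/2<1$, then $p$ vanishes on an interval of positive length.*

*(c) If $2\alpha\mathcal C^2>1$, then $\eta=1$, and the state is unique for all but countably many $\gamma$.*

*(d) If $2\alpha\mathcal C^2<1$ and $\tau<1$, then $\sqrt\eta\le\beta\sqrt\tau/[(1-2\alpha\mathcal C^2)(1-\tau)]$.*

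Part (d) shows that the reduction itself can fail. With short contexts and few prompts, the optimal value vector almost ignores the labels.

**Estimation noise.** The anisotropy $a_2-a_1^2$ in (7) is the noise caused by a finite training set. Its size depends on the penalty even at a fixed gain $a_1$. For $\bar a>0$, let
$$k=\frac{\mathcal C^2}{\Delta\bar a\,\mathbb E\sigma'(\bar aX)}.$$
Then $k>1$ exactly when $\bar a$ is below the unpenalised population gain.

**Result 6: Anisotropy with many prompts.** *Let $\tau\to\infty$ along minimising states with $a_1\to\bar a>0$. The strength of the penalty may vary with $\tau$. For the three penalties below, $\eta=1$ eventually, and*
$$\tau(a_2-a_1^2)\to\frac{\Delta\bar a^2\,\mathbb E(\sigma(\bar aX)-Y)^2}{\mathcal C^4}\times\begin{cases}1&\text{for ridge }(\lambda\ge0),\\(1+k^2)/2&\text{for weight decay},\\1/2&\text{for the cap, if }k>1.\end{cases}$$
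*For small fixed $\gamma>0$, every limit point of $a_1$ under weight decay has $\bar a>0$ and $k>1$. Ridge with $\lambda=(1-1/k)\mathcal C^2/\bar a$, and the cap at level $\bar a$, have the same limiting gain.*

Thus, for such $\gamma$ and large $\tau$, no value of $\lambda$ in (8) reproduces the logit law of weight decay.

## 5 Conclusion

We have characterised the global minimisers of a linear-attention classifier under a general spectral penalty. The cavity predictions for the reduced model follow, while weight decay on $Q,K,V$ leads to different equations and different behaviour. We do not show that gradient descent reaches these minimisers, and we do not treat the unpenalised problem at $\tau=\tau_c$. Where uniqueness is not established above, Result 3 gives convergence to the set of minimising states.

## A Proof of Result 3

For matrices with $d$ rows, write $(A,B)=\operatorname{tr}(A^\top B)/d$ and $|A|^2=(A,A)$. For $\xi\in\mathbb R^n$, write $\|\xi\|_n=\|\xi\|/\sqrt n$. Put $\Lambda=d^{1/12}$ and $\bar y=1-2y$. The query of prompt $\mu$ is $x_\mu$, and $G_\mu=w_\mu^\top x_\mu$. Constants $C,c>0$ do not depend on $d$. Rounding in $\ell$ and $n$ is absorbed in the error terms.

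We first record two facts about states. Since $\|W\|_{\rm op}\to2$, we have $p_{aI+bW}\to p_{a,b}$ in $L^2$, almost surely and in mean. The limit is homogeneous and even in each of $a,b$. It satisfies $\int p_{a,b}^2=a^2+b^2$ and $\big|p_{a,b}-|a|\big|\le2|b|$. Hence (1) implies
$$|a_1|\le\textstyle\int p,\qquad\kappa\le2\int p,\qquad a_1^2+\kappa^2\le\int p^2.\tag{10}$$

Next, let $p^{(d)}$ be the step function obtained by averaging $\min(p,\Lambda/2)$ over $d$ equal intervals. Then $p^{(d)}\preceq p$ and $p^{(d)}\to p$ in $L^2$. The set
$$\mathcal T_d(p)=\{M\in\mathbb R^{d\times d}:p_M\preceq p^{(d)}\}$$
is compact and convex. Consider its image under
$$M\mapsto\big((I,M),(W,M)\big).\tag{11}$$
By von Neumann's trace inequality and its equality case, this image has support function $\int p^{(d)}p_{aI+bW}$. It therefore converges almost surely, in Hausdorff distance, to the planar convex set with support function $\int p\,p_{a,b}$. That set is the one defined by (1). It is symmetric about both axes, and contains $0$ in its interior if $p\ne0$.

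### Step 1. Features of a prompt

Fix $(v,\mathbf e)$ and let $P=I-\mathbf e\mathbf e^\top$. Note that $\mathbb ES=\operatorname{diag}(I_d,\frac12)$. Use subscripts $e$ and $y$ for the directions $(\mathbf e,0)$ and $(0,1)$. Define $u=(u_0,u_1)\in\mathbb R^{4+d}$ by
$$u_0=\big(d^{-1/2},\,S_{ee}-1,\,S_{ey},\,S_{yy}-\tfrac12\big),\qquad u_1=P(Sv)_{1:d}.$$
Then $r=x_{\rm q}^\top Bu$ with $B=[B_0\ B_1]$, where $B_1=T_{:,1:d}P$ and
$$B_0=\Big[\sqrt d\big(\sqrt{1-\eta}\,T_e+\tfrac12\sqrt\eta\,T_y\big),\ \sqrt{1-\eta}\,T_e,\ \sqrt\eta\,T_e+\sqrt{1-\eta}\,T_y,\ \sqrt\eta\,T_y\Big].$$
Here $T_e,T_y$ are the images under $T$ of the two directions. The last three columns have total squared norm at least $\frac12(\|T_e\|^2+\|T_y\|^2)$. Thus
$$p_{B_1}\le p_T,\qquad\big|T-[B_1\ 0]\big|^2\le2|B_0|^2.\tag{12}$$
Call any $B\in\mathbb R^{d\times(4+d)}$ *admissible* if $B_1\mathbf e=0$, and write $\widehat L(B)=\frac1n\sum_\mu f_{y_\mu}(x_\mu^\top Bu_\mu)$.

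**Lemma 1.** *The following hold with constants independent of $(v,\mathbf e)$.*

*(a) $\mathbb E\|Bu\|^k\le C_k|B|^k$ for every $k\geq 1$. For admissible $B$, $\mathbb P(\|Bu\|\ge c_0|B|)\ge c_0$.*

*(b) For fixed $D,B$ of operator norm at most one, with probability at least $1-Ce^{-c\sqrt d}$,*
$$\big|u^\top Du-\Delta_\eta\operatorname{tr}D/d\big|+\big|w^\top Bu-\mathcal C\sqrt\eta\,(I,B_1)\big|\le Cd^{-1/4}.$$

*(c) There is an event $\mathcal G$ that holds w.h.p. and is determined by the contexts and the $G_\mu$. On it, for all $\mu$, $(v,\mathbf e)$ and $B$,*
$$\|S_\mu\|_{\rm op}+\|u_\mu\|\le C,\qquad|G_\mu|\le\log d,\qquad\frac1n\sum_\mu\|Bu_\mu\|^2\le C|B|^2\log d.$$

*Proof.* (a) Let $A$ be symmetric. Given $w$, $\operatorname{tr}(AS)$ is an average of $\ell$ independent terms whose centred $L^k$ norms are at most $C_k\|A\|_F$. Its conditional mean is a constant plus $2\mathcal C\,w^\top A_{1:d,d+1}$. The Marcinkiewicz–Zygmund inequality gives
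$$\|\operatorname{tr}(A(S-\mathbb ES))\|_k\le C_k\|A\|_F/\sqrt d.\tag{13}$$
For a row $\mathbf b$ of $B$, we have $\mathbf b^\top u=\mathbf b_1/\sqrt d+\operatorname{tr}(A(S-\mathbb ES))$ with $\|A\|_F\le C\|\mathbf b\|$. Minkowski's inequality over the rows gives the moment bound.

Now use an orthonormal basis containing $\mathbf e$. The entries of $S$ on and above the diagonal have variance at least $c/d$, and they are uncorrelated. For pairs involving an off-diagonal entry, this follows from coordinate sign flips. For diagonal pairs, it follows from independence of the coordinates of $x$ and the symmetry $(x,y)\mapsto(-x,1-y)$. The coordinates of $u$, other than the constant one and $\mathbf e^\top u_1=0$, are centred and involve disjoint entries of $S$. So $\mathbb E\|Bu\|^2\ge c|B|^2$ for admissible $B$, and Paley–Zygmund applies.

(b) Let $\Pi$ project onto $\operatorname{span}(w,\mathbf e)$. Conditioning on $w$ and all $(\Pi x_i,y_i)$, we can write
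$$(Sv)_{1:d}=\frac1\ell\sum_i(v^\top\mathbf z_i)\Pi x_i+\Big(\frac1\ell\sum_i(v^\top\mathbf z_i)^2\Big)^{1/2}\frac{(I-\Pi)g}{\sqrt\ell},$$
with $g$ an independent standard Gaussian vector. Write also $w=g'/\|g'\|$ with $g'$ standard Gaussian.

The following estimates hold up to $O(d^{-1/4})$ with the stated probability, by Bernstein's inequality. The quantities $\mathbf e^\top w$, $u_0$ and $\Pi g/\sqrt d$ vanish. The two averages in the display equal $\sqrt{1-\eta}\,\mathbf e+\mathcal C\sqrt\eta\,w$ and $1-\eta/2$. Consequently $w$ equals $g'/\sqrt d$, and $u_1$ equals
$$d^{-1/2}\Big(\mathcal C\sqrt\eta\,g'+\sqrt{(2-\eta)/(2\alpha)}\,g\Big).$$
The Hanson–Wright inequality for $(g,g')$ proves (b).

(c) The first two bounds are standard Gaussian estimates. The vectors $\operatorname{vec}(S_\mu-\mathbb ES)\mathbf 1\{\|S_\mu\|_{\rm op}\le C\}$ have squared norm at most $Cd$. By (13), their second-moment matrix has norm at most $C/d$. The matrix Chernoff inequality (Tropp, 2012) bounds the norm of their empirical second-moment matrix by $C(1/d+d\log d/n)$ w.h.p. Apply this to each row of $B$. ∎

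Since the query is Gaussian, for each fixed $B$ we also have
$$x_{\rm q}^\top Bu=(w^\top Bu)\,G_{\rm q}+\big(\|Bu\|^2-(w^\top Bu)^2\big)^{1/2}G,\tag{14}$$
where $(G_{\rm q},y_{\rm q})$, $G$ and $(w,S)$ are independent.

### Step 2. The functional $\mathcal D$

Let $z\in L^2$ be arbitrary. If $R+s(\sigma(R)-Y)=z$, then $|R-z|\le s$, and $|R-z|$ increases continuously from $0$ to $\infty$ with $s$. So (4) has a unique solution.

The conjugate $f_y^*$ has domain $[-y,1-y]$. For every feasible $R$ and every $\xi$, Fenchel's inequality gives
$$\mathbb Ef_Y(R)\ge\mathbb E[\xi z-f_Y^*(\xi)]-\varrho\|\xi\|_2,\tag{15}$$
with equality at (4). Thus (4) gives the minimiser, which is unique by strict convexity. It lies on the boundary of the ball, so $\mathcal D$ is strictly decreasing in $\varrho$. Since $|\xi|\ge\sigma(-|R|)$, we have $s\le C\varrho$ when $\|z\|_2+\varrho$ is bounded.

Translating and rescaling $R-z$ shows that
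$$|\mathcal D(z,\varrho)-\mathcal D(z',\varrho')|\le\mathbb E|z-z'|+|\varrho-\varrho'|.\tag{16}$$
Moreover,
$$\mathcal D(z+Z',\varrho)>\mathcal D(z,\varrho)\qquad\text{if }Z'\ne0\text{ and }\mathbb E[Z'\mid z,Y]=0.\tag{17}$$
To see this, let $R$ be optimal on the left. Then $R'=\mathbb E[R\mid z,Y]$ is feasible on the right. Jensen's inequality is strict unless $R'=R$. In that case $\|R'-z\|_2^2\le\varrho^2-\|Z'\|_2^2$, and strict monotonicity in $\varrho$ applies.

Let $\zeta$ be $c_0$ times the product of a Bernoulli$(c_0)$ variable and a standard Gaussian, independent of each other and of everything else. For $a_2\ge a_1^2$ and $\nu\ge0$, use (2) to define
$$F(\eta,a_1,a_2,\kappa,\nu)=\mathcal D(z+\nu\zeta,\varrho).$$
By (17), $F$ is strictly increasing in $a_2$, and is strictly larger at $\nu>0$ than at $\nu=0$.

**Lemma 2.** *Let $M_0<\infty$, or let $M_0=\infty$ and $\tau>\tau_c$. There is an $R_0$ such that $F\ge2$ for every state with $\int p\le M_0$, whenever $a_2\ge\int p^2$ and $a_2+\nu^2\ge R_0^2$.*

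*Proof.* Define $\mathcal D^+$ as the infimum in (3) with the loss $(\bar YR)_+$. Then $\mathcal D^+\le\mathcal D$, and $\mathcal D^+$ is homogeneous and satisfies (16).

Put $Z=z+\nu\zeta$. We have $\mathcal D^+(Z,\varrho')>0$ whenever $\|(\bar YZ)_+\|_2>\varrho'$. Indeed, take $\xi=\min((\bar YZ)_+,M)$ with $M$ large. Every feasible $R$ then satisfies
$$M\,\mathbb E(\bar YR)_+\ge\mathbb E[\xi\bar YZ]-\varrho'\|\xi\|_2>0.$$

Choose $\varrho'=0$ if $M_0<\infty$, and $\varrho'=\sqrt{\Delta_\eta(a_2-a_1^2)/\tau}$ otherwise. We check the condition when $a_2+\nu^2>0$. If $\varrho'=0$, it holds because both labels have positive probability given $Z$. If $\varrho'>0$, note that jointly with $Y$ the variable $Z$ is distributed as $a_1\sqrt\eta X+\sqrt\tau\varrho'G_\perp$ plus independent centred noise. Jensen's inequality and (6) give $\|(\bar YZ)_+\|_2^2\ge\tau\varrho'^2/\tau_c>\varrho'^2$.

Compactness and homogeneity now give $\mathcal D^+(Z,\varrho')\ge c\sqrt{a_2+\nu^2}$. In both cases $\varrho\le\varrho'+C$ by (10), so $F\ge c\sqrt{a_2+\nu^2}-C$. ∎

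### Step 3. Gaussian comparison

We include a proof of the quantitative Gordon inequality in the form we need.

**Lemma 3.** *Let $\mathsf X,\mathsf Y$ be centred Gaussian arrays indexed by $(i,j)$ in a product set of size $M$. Suppose that $\operatorname{Cov}\mathsf X-\operatorname{Cov}\mathsf Y$ is entrywise within $\delta$ of a nonnegative array whose $(ij,kl)$ entry vanishes when $i=k$. For any deterministic array $\phi$,*
$$\mathbb E\min_i\max_j(\mathsf X+\phi)\ge\mathbb E\min_i\max_j(\mathsf Y+\phi)-4\sqrt{\delta\log M}.$$

*Proof.* Put $Z_i=\sum_je^{tx_{ij}}$ and $H(x)=-t^{-1}\log\sum_iZ_i^{-1}$. Then $|H-\min\max x|\le t^{-1}\log M$. With probability weights $\pi_i\propto Z_i^{-1}$ and $\pi_{j|i}=e^{tx_{ij}}/Z_i$,
$$t^{-1}\partial_{ij}\partial_{kl}H=\pi_i\pi_{j|i}\pi_k\pi_{l|k}+\mathbf 1_{i=k}\,\pi_i\pi_{j|i}(\mathbf 1_{j=l}-2\pi_{l|i}).$$
These entries are nonnegative for $i\ne k$, and their absolute values sum to at most $4$. Gaussian interpolation gives $\mathbb EH(\mathsf X+\phi)\ge\mathbb EH(\mathsf Y+\phi)-2t\delta$. Optimise over $t$. ∎

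Let $\bar P=[0\ P]$. Fix $(v,\mathbf e)$, a matrix $B^\circ=t\bar P+B^{\rm lo}$ with $|t|,|B^{\rm lo}|\le C$, and a nonempty compact set $\mathcal I$ of matrices $N=[N_0\ N_1]$ satisfying
$$|N|\le C,\quad\|N\|_{\rm op}\le\Lambda,\quad|(I,N_1)|\le C/\Lambda,\quad\|(B^{\rm lo})^\top N\|_{\rm op}\le1/d.\tag{18}$$
In this step, $f_y$ may be the logistic loss or the hinge loss $(1+\bar yr)_+$. Both conjugates are $\frac12$-Hölder on $[-y,1-y]$.

Take independent standard Gaussians $g_\mu$, and extend $W$ to $[W_0\ W_1]\in\mathbb R^{d\times(4+d)}$ with the same entry distribution. All of these are independent of the data. For $\xi\in\prod_\mu[-y_\mu,1-y_\mu]$, define
$$\mathcal A(N,\xi)=\frac1n\sum_\mu\Big[\xi_\mu\big(x_\mu^\top B^\circ u_\mu+\sqrt{\Delta_\eta}\,|N|g_\mu\big)-f_{y_\mu}^*(\xi_\mu)\Big]-\sqrt{\frac{\Delta_\eta}\tau}\,\|\xi\|_n(W,N).$$
Let $\Phi=\min_{N\in\mathcal I}\widehat L(B^\circ+N)$, and let $\mathcal F$ be generated by all $(w_\mu,S_\mu,G_\mu,y_\mu)$.

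**Lemma 4.** *For large $d$, on $\mathcal G$ and outside an event of probability $C\exp(-cn/(\Lambda\log d))$,*
$$\Phi\ge\mathbb E\big[\min_N\max_\xi\mathcal A\mid\mathcal F\big]-d^{-1/50}.$$
*If $\mathcal I$ is convex, then also $\Phi\le\mathbb E[\max_\xi\min_N\mathcal A\mid\mathcal F]+d^{-1/50}$.*

*Proof.* By duality,
$$n\Phi=\min_N\max_\xi\sum_\mu\big[\xi_\mu x_\mu^\top(B^\circ+N)u_\mu-f^*_{y_\mu}(\xi_\mu)\big].$$
If $\mathcal I$ is convex, the two optimisations may be exchanged. Restrict $N$ to a deterministic $d^{-10}$-net of $\mathcal I$, and $\xi$ to a grid of mesh $d^{-10}$. This leaves at most $e^{Cn\log d}$ pairs. On $\mathcal G$, it changes the normalised conditional expectations by $O(1/d)$.

For fixed matrices, the probability that Lemma 1(b) fails for more than $d^{7/4}$ prompts is at most $(Cne^{-c\sqrt d})^{d^{7/4}}\le e^{-c'd^{9/4}}$. We may therefore take a union bound over $N^\top N'/\Lambda^2$, $\bar P^\top N/\Lambda$ and $N/\Lambda$, for all net points $N,N'$. On $\mathcal G$, a failing prompt contributes at most $C\Lambda^2$ to the sum below. Using (18) and $\Lambda^2d^{-1/4}=1/\Lambda$, we obtain
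$$\frac1n\sum_\mu\Big\{\big|\langle Nu_\mu,N'u_\mu\rangle-\Delta_\eta(N,N')\big|+\big|\langle B^\circ u_\mu,Nu_\mu\rangle\big|+(w_\mu^\top Nu_\mu)^2\Big\}\le\frac C\Lambda.\tag{19}$$

Write $x_\mu=G_\mu w_\mu+x_\mu^\perp$. Given $\mathcal F$, the $x_\mu^\perp$ are independent $\mathcal N(0,I-w_\mu w_\mu^\top)$ vectors. By (19), dropping the terms $\xi_\mu G_\mu w_\mu^\top Nu_\mu$ changes $\Phi$ by at most $C\Lambda^{-1/2}\log d$. The two objectives then have the same $\mathcal F$-measurable part. We compare the centred processes
$$\mathsf X=\sum_\mu\xi_\mu\langle x_\mu^\perp,(B^\circ+N)u_\mu\rangle+\sqrt{\Delta_\eta}\,g_0\|\xi\||N|,$$
$$\mathsf Y=\sum_\mu\xi_\mu\big(\langle x_\mu^\perp,B^\circ u_\mu\rangle+\sqrt{\Delta_\eta}\,|N|g_\mu\big)-d\sqrt{\Delta_\eta}\,\|\xi\|(W,N).$$
The extra independent standard Gaussian $g_0$ costs $O(n^{-1/2})$ after division by $n$.

The difference of the covariances is
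$$\Delta_\eta\big(\|\xi\|\|\xi'\|-\xi^\top\xi'\big)\big(|N||N'|-(N,N')\big)+\sum_\mu\xi_\mu\xi_\mu'\varepsilon_\mu,$$
where, omitting the index $\mu$,
$$\begin{aligned}\varepsilon={}&\langle Nu,N'u\rangle-\Delta_\eta(N,N')+\langle B^\circ u,(N+N')u\rangle\\&-(w^\top B^\circ u)\,w^\top(N+N')u-(w^\top Nu)(w^\top N'u).\end{aligned}$$
The product term is nonnegative, and it vanishes if $N=N'$ or $\xi=\xi'$. By (19), Lemma 1(c) and Cauchy–Schwarz, $\sum_\mu|\varepsilon_\mu|\le Cn\sqrt{\log d/\Lambda}$.

Apply Lemma 3 with $i=N$. In the convex case, also apply it to the negated objectives with $i=\xi$. This proves both bounds for $\mathbb E[\Phi\mid\mathcal F]$, with error $O(d^{-1/48}\log d)$.

Finally, Lemma 1(c) shows that $\Phi$ is $C\sqrt{\log d/n}$-Lipschitz in $(x_\mu^\perp)_\mu$. Gaussian concentration gives $|\Phi-\mathbb E[\Phi\mid\mathcal F]|\le\Lambda^{-1/2}$ outside an event of the stated probability. ∎

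### Step 4. Lower bound over all parameters

Fix $R_0$. For admissible $B$ with $|B|\le R_0$, put $t=\operatorname{tr}B_1/(d-1)$ and write
$$B=t\bar P+B^{\rm lo}+N,$$
where $B^{\rm lo}$ collects the singular components of $B-t\bar P$ with singular value above $\Lambda$. The three terms are admissible and mutually orthogonal, and $(B^{\rm lo})^\top N=0$. The matrix $B^{\rm lo}$ has rank at most $R_0^2d/\Lambda^2$ and nuclear norm at most $R_0^2d/\Lambda$. Since $\operatorname{tr}N_1=-\operatorname{tr}B_1^{\rm lo}$, (18) holds.

**Lemma 5.** *There are events that hold w.h.p. and have the following property. Take any sequence of samples in these events with $d\to\infty$, and any $(v,\mathbf e,B)$ as above. Along a subsequence, there are a state $(\eta,p,a_1,\kappa)$ and numbers $a_2\ge\int p^2$ and $\nu\ge0$ such that*
$$v_{d+1}^2\to\eta,\quad p_{B_1}\to p\text{ in }L^1,\quad t\to a_1,\quad|B^{\rm lo}|\to\nu,\quad|B|^2\to a_2+\nu^2,$$
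*and $\liminf\widehat L(B)\ge F(\eta,a_1,a_2,\kappa,\nu)$.*

*Proof.* Partition the parameters into cells on which $v,\mathbf e,t,B^{\rm lo},|N|$ and the singular values of $tP+N_1$ vary by at most $d^{-10}$. By the rank bound, $\exp(Cn\Lambda^{-2}\log d)$ cells suffice.

Fix a representative of each cell. Write $\rho$ and $p'$ for its values of $|N|$ and $p_{tP+N_1}$, and let $\mathcal I$ be the closure of the set of all $N$ occurring in the cell. Then (18) holds, and w.h.p. Lemma 4 applies to all cells at once. On $\mathcal G\cap\{\max_\mu\|x_\mu\|\le2\sqrt d\}$, every member of a cell has loss at least $\Phi-o(1)$.

Put
$$\bar\kappa=\mathbb E\max_{N\in\mathcal I}(W,N)\in[0,C],\qquad\bar\varrho=\bar\kappa\sqrt{\Delta_\eta/\tau},\qquad z_\mu=x_\mu^\top B^\circ u_\mu+\sqrt{\Delta_\eta}\,\rho g_\mu.$$
In $\mathcal A$, choose $\xi_\mu$ to be the function of $(z_\mu,y_\mu)$ given by (4) for $\mathcal D(z_\mu,\bar\varrho)$. This choice is independent of $W$, so
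$$\mathbb E[\min\max\mathcal A\mid\mathcal F]\ge\frac1n\sum_\mu\mathbb E[\xi_\mu z_\mu-f^*_{y_\mu}(\xi_\mu)\mid\mathcal F]-\bar\varrho\Big(\frac1n\sum_\mu\mathbb E[\xi_\mu^2\mid\mathcal F]\Big)^{1/2}-o(1).$$

Both sums have i.i.d. terms. Those of the second lie in $[0,1]$. Those of the first are nonnegative with bounded second moment, because $\xi z-f^*(\xi)=f(R)+s\xi^2\in[0,f(z)]$. For nonnegative i.i.d. variables $Z_\mu$, the sample mean falls $\delta$ below its expectation with probability at most $\exp(-n\delta^2/(2\mathbb EZ_1^2))$. Use this bound and Hoeffding's inequality with $\delta=\Lambda^{-1/2}$. The failure probability $2e^{-cn/\Lambda}$ permits a union bound over cells. By equality in (15), $\Phi\ge\mathcal D(z_1,\bar\varrho)-o(1)$ in every cell.

We next identify the law of $z_1$. If $\Pi$ projects onto the range of $B^{\rm lo}$, then $\mathbb E\|\Pi w\|^2+\mathbb E\|\Pi u_1\|^2\le C/\Lambda^2$. Hence $w^\top B^{\rm lo}u$ and $u_1^\top B^{\rm lo}u$ tend to zero in $L^1$, and in $L^2$ by Lemma 1(a).

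By (14) and Lemma 1(b), $(z_1,y_1)$ is therefore within $o(1)$ in $L^1$ of a pair distributed as $(z+\omega G',Y)$. Here $z$ is given by (2) with $(a_1,a_2)=(t,t^2+\rho^2)$. The variables $\omega\overset d=\|B^{\rm lo}u\|$ and $G'\sim\mathcal N(0,1)$ are independent of each other and of $(z,Y)$. By Lemma 1(a), $\omega G'$ can be realised as $|B^{\rm lo}|\zeta$ plus conditionally centred noise. So (16) and (17) give
$$\Phi\ge F(\eta,t,t^2+\rho^2,\bar\kappa,|B^{\rm lo}|)-o(1).$$

It remains to bound $\bar\kappa$. Apply von Neumann's inequality to $(aI+W_1,tP+N_1)$. The terms $(I,N_1)$, $(W_1,P)$ and $(W_0,N_0)$ are negligible in mean, uniformly over $\mathcal I$. For each fixed $a$, we get
$$at+\bar\kappa\le\int p'\,p_{a,1}+o(1).$$
Also $|t|\le\int p'+o(1)$. By Mirsky's inequality and the nuclear-norm bound on $B^{\rm lo}$, $\|p'-p_{B_1}\|_{L^1}\to0$.

Profiles bounded in $L^2$ are relatively compact in $L^1$, by Helly's theorem. Pass to a subsequence along which $p'$ and all the scalars converge. The limits satisfy (1), since each $p_{a,b}$ is bounded. Fatou's lemma gives $a_2:=\lim(t^2+\rho^2)\ge\int p^2$. ∎

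### Step 5. Matching upper bound

Take $B^{\rm lo}=0$ and a convex set $\mathcal I$ containing $0$. Suppose that, outside an event for $W$ of probability $\pi_d$, we can choose $N=N(W)\in\mathcal I$ and a function $D=D(z,Y)$ such that
$$\|D\|_2\le\sqrt{\Delta_\eta/\tau}\,(W,N),\qquad\|D\|_4\le C,\qquad\mathbb Ef_Y(z+D)\le L_0.$$
Here $W$ is held fixed, and $z$ is given by (2) with $(a_1,a_2)=(t,t^2+|N|^2)$. We claim that, for either loss,
$$\Phi\le L_0+d^{-1/50}+O_{\mathbb P}(d^{-1/8}+\pi_d).\tag{20}$$

By (14) and Lemma 1, the variables $z_\mu=t\,x_\mu^\top u_{1\mu}+\sqrt{\Delta_\eta}|N|g_\mu$ can be coupled to variables $z_\mu^\circ$ with $\mathbb E|z_\mu-z_\mu^\circ|\le Cd^{-1/8}$, where the $(z_\mu^\circ,y_\mu)$ are i.i.d. copies of $(z,Y)$. Put $D_\mu=D(z_\mu^\circ,y_\mu)$. Fenchel's inequality and $\|\xi\|_n\le1$ give
$$\max_\xi\mathcal A(N,\xi)\le\frac1n\sum_\mu f_{y_\mu}(z_\mu^\circ+D_\mu)+\frac1n\sum_\mu|z_\mu-z_\mu^\circ|+\big(\|(D_\mu)\|_n-\|D\|_2\big)_+.$$
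The positive part of the excess of the right side over $L_0$ has mean $O(d^{-1/8})$. On the exceptional event use $N=0$, which costs $O(\pi_d)$ in mean. Markov's inequality and Lemma 4 prove (20).

Now fix a state with $p\ne0$, a vector $v$ with label weight $\eta$, and a small $\varepsilon>0$. Put $t=(1-\varepsilon)a_1$ and
$$\mathcal I=\{[0\ N_1]:\operatorname{tr}N_1=0,\ tI+N_1\in\mathcal T_d(p)\}.$$
For large $d$, this convex set contains $0$ and satisfies (18). Its elements have $t^2+|N|^2\le a_2$.

By the convergence of the image (11), w.h.p. some $N\in\mathcal I$ has $(W,N)\ge(1-2\varepsilon)\kappa$. If $\kappa=0$, take $N=0$. Use $D=-s\xi$ from (4). Since $F$ is increasing in $a_2$, (20) holds with $L_0=F(\eta,t,a_2,(1-2\varepsilon)\kappa,0)$.

Each $N\in\mathcal I$ is realised by $T=[(tI+N_1)P\ \ 0]$. This matrix has $p_T\preceq p$, so $\Omega(p_T)\le\Omega(p)$. Let $\varepsilon\to0$ and optimise over states, using $T=0$ when $p=0$. We obtain
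$$\inf\mathcal L\le\inf\mathcal E+o_{\mathbb P}(1),\qquad\inf\mathcal E\le\log2.\tag{21}$$

### Step 6. Identification of the minimisers

If $\Omega$ is confining, let $M_0$ bound $\int p$ on $\{\Omega\le1\}$. Otherwise let $M_0=\infty$. Take $R_0$ from Lemma 2.

By Lemma 5, w.h.p. $\widehat L(B)\ge1$ for all $(v,\mathbf e)$ and all admissible $B$ with $\int p_{B_1}\le M_0$ and $|B|=R_0$. Since $\widehat L$ is convex and $\widehat L(0)=\log2<1$, the same holds for $|B|\ge R_0$. By (12), the set $\{\mathcal L<1\}$ is bounded. Lower semicontinuity gives a minimiser, and all near-minimisers have $|B|\le R_0$.

Apply Lemma 5 to any sequence of near-minimisers, on events where (21) also holds. By (12) and the assumptions on $\Omega$,
$$\inf\mathcal E\ge\liminf\mathcal L\ge F(\eta,a_1,a_2,\kappa,\nu)+\Omega(p)\ge\mathcal E(\eta,p,a_1,\kappa).$$
So the limiting state is a minimiser, and equality holds throughout. By (17), $\nu=0$ and $a_2=\int p^2$.

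Thus $|B|^2\to\int p^2$, while $\liminf|B_1|^2\ge\int p^2$. It follows that $|B_0|\to0$ and $p_{B_1}\to p$ in $L^2$. By (12), $p_T\to p$ in $L^2$ and $\widehat a_1\to a_1$. Since the sequence was arbitrary, this proves (i) and the convergence of the minimum.

### Step 7. The test logit

The matrix $B$ does not depend on the context length, and Lemma 1(a,b) also holds with $\alpha_{\rm test}$ in place of $\alpha$. Since $|B^{\rm lo}|\to0$, part (a) shows that $B^{\rm lo}u$ is negligible on a test prompt. The remainder has operator norm at most $2\Lambda$, and $\Lambda^2d^{-1/4}\to0$. Part (b) therefore gives, in $L^2$ over the test prompt,
$$w^\top Bu=\widehat a_1\mathcal C\sqrt{\widehat\eta}+o(1),\qquad\|Bu\|^2=\widehat a_2\Big(\widehat\eta\,\mathcal C^2+\frac{2-\widehat\eta}{2\alpha_{\rm test}}\Big)+o(1).$$
Substitution in (14) proves (ii). Every step remains valid with $\eta=1$ imposed, which covers the reduced model. ∎

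## B Proof of the solution boundary in Result 2

For $\tau>\tau_c$, existence is part of Result 3. Let $\tau<\tau_c$. It suffices to separate the data with $\eta=1$.

**Approximate separation.** Choose $t_0$ and $\delta>0$ such that
$$\|(\bar Y(t_0X+\sqrt\Delta\,G_\perp))_+\|_2^2<\Delta(1-2\delta)/\tau.$$
Let $d'=\lfloor\delta d\rfloor$ and $t=\rho t_0$, where $\rho$ is a large constant. Let $\mathcal I$ consist of the matrices $[0\ N_1]$ with $|N_1|\le\rho$, $\|N_1\|_{\rm op}\le\Lambda$, $\operatorname{tr}N_1=0$, and last $d'$ rows zero.

Let $W'$ be the projection of $W_1$ onto the last two constraints. With probability at least $1-Ce^{-cd}$, the choice $N_1=\rho W'/|W'|$ is allowed and has $(W,N)\ge\rho\sqrt{1-2\delta}$. The corresponding $z$ is $\rho(t_0X+\sqrt\Delta\,G_\perp)$. For large $\rho$, the function $D=-\bar Y(1+\bar Yz)_+$ meets the conditions of Step 5 for the hinge loss, with $L_0=0$.

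Take the minimiser of the hinge loss over $\mathcal I$ that has least norm. Call its logits $r_\mu$, and put $q_\mu=(1+\bar y_\mu r_\mu)_+$. By (20), $\sum_\mu q_\mu\le nd^{-1/60}$ w.h.p.

Comparing the objectives with and without prompt $\mu$ shows that $q_\mu$ is at most the loss on that prompt of the leave-one-out minimiser. By independence and Lemma 1(a), every moment of $q_\mu$ is bounded. Hence, w.h.p.,
$$\max_\mu q_\mu\le d^{1/200},\qquad\sum_\mu q_\mu^2\le nd^{-1/100}.$$

**Exact separation.** Let $\widehat x_\mu$ be the projection of $x_\mu$ onto the vectors that are supported on the last $d'$ coordinates and orthogonal to $w_\mu$ and $u_{1\mu}$. Condition on all $(w_\mu,S_\mu,x_\mu-\widehat x_\mu,y_\mu)$. These determine the $r_\mu$ and $q_\mu$. The $\widehat x_\mu$ remain independent standard Gaussians on subspaces of dimension at least $d'-2$.

Add to $N_1$ the matrix
$$-\frac2{\Delta d'}\sum_\nu\bar y_\nu q_\nu\,\widehat x_\nu u_{1\nu}^\top.$$
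W.h.p. $\|\widehat x_\mu\|^2\|u_{1\mu}\|^2\ge\Delta d'/2$ for every $\mu$. The term $\nu=\mu$ then lowers $\bar y_\mu r_\mu$ by at least $q_\mu$, to a value at most $-1$.

Given also $x_\mu$, the other terms contribute a centred Gaussian with variance at most
$$\frac{C\|x_\mu\|^2}{d^2}\sum_{\nu\ne\mu}q_\nu^2\langle u_{1\mu},u_{1\nu}\rangle^2.$$
The $u_{1\mu}$ are independent with uniform directions in $\mathbf e^\perp$, so w.h.p. all these inner products are $O(\log d/\sqrt d)$. The variance is therefore $O(d^{-1/100}\log^2d)$. By a union bound, w.h.p. all $n$ contributions are smaller than $1/2$ in absolute value. Every corrected logit then has the correct sign.

Scaling this separator sends the logistic loss to zero, a value that it never attains. ∎

## C Properties of minimising states

Throughout this appendix $\nu=0$. The right side of (15) is strongly concave in $\xi$, so its maximiser is continuous in $(z,\varrho)$. The envelope theorem shows that $\mathcal D$ is continuously differentiable with gradient $(\xi,-\|\xi\|_2)$, one-sidedly at $\varrho=0$.

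We have $\partial_z\xi=\sigma'(R)/(1+s\sigma'(R))$. The derivative of $\log\mathbb P(Y\mid G_{\rm q})$ in $G_{\rm q}$ is $\beta(Y-\sigma(\beta G_{\rm q}))$. Gaussian integration by parts in (2) therefore gives, for $a_2>0$,
$$\partial_{a_1}F=-a,\qquad\partial_{a_2}F=\tfrac12\Delta_\eta m,\qquad\partial_\kappa F=-b.\tag{22}$$
Here $m,b>0$. The two factors in the expectation defining $a$ have the same sign, so $a>0$ when $\eta>0$.

We will also use the states with $\eta=1$, $p\equiv a_1=t$ and $\kappa=0$. They have $F=\log2-\mathcal C^2t+O(t^2)$. In the other direction, $\xi=\frac12-Y$ in (15) gives
$$F\ge\log2-\mathcal C^2\sqrt\eta\,a_1-\varrho/2.\tag{23}$$

### Proof of Result 1

Let $\varphi(y)=\frac12\Delta_\eta my^2+\theta y+\psi(y)$. At fixed $\eta$, the states form a convex set. Differentiate along segments, using (22) and the convexity of $\psi$ and of the square. This shows that the given state minimises
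$$\int\varphi(p')-aa_1'-b\kappa'$$
over states $(\eta,p',a_1',\kappa')$.

The maximum of $aa_1'+b\kappa'$ at fixed $p'$ is $\int p'p_{a,b}$. Pointwise minimisation over $p'$ then gives $p=h(p_{a,b})$, which is a profile because $h$ is nondecreasing and Lipschitz. We also get
$$aa_1+b\kappa=\int p\,p_{a,b}.\tag{24}$$
For any $(a',b')$, we have $J(a',b')\ge a'a_1+b'\kappa-\int\varphi(p)$, with equality at $(a,b)$. So $(a_1,\kappa)$ is a subgradient of $J$.

The function $M\mapsto\int j(p_M)$ is the conjugate of the strongly convex function $M\mapsto\int\varphi(p_M)$. Thus $J$ is a pointwise limit of convex functions with uniformly Lipschitz gradients, and is differentiable. Together with $s\|\xi\|_2=\varrho$, this proves (5).

For uniqueness, use (11) to realise two such states asymptotically by matrices, with the same $W$. Average the matrices and pass to a subsequential limit. This gives a state whose $a_1$ and $\kappa$ are the averages. By convexity and Fatou's lemma, its values of $\int p$, $\int\psi(p)$ and $\sqrt{a_2-a_1^2}$ are at most the averages.

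Represent (2) as
$$z=a_1\Big(\mathcal C\sqrt\eta\,G_{\rm q}+\sqrt{\tfrac{2-\eta}{2\alpha}}\,G_{\rm tr}\Big)+\sqrt{\Delta_\eta(a_2-a_1^2)}\,G_\perp.$$
By (17) and strict convexity of $f_Y$, the new state has strictly smaller energy unless the two optimal variables $R$ agree. If they agree, $z-z'=(s-s')\xi$ is both bounded and centred Gaussian, so it is zero. The states then share $a_1,a_2,s$ and $\theta$, and they coincide by (5). ∎

**Variation of the label weight.** At a state as in Result 1, $a_1\ge0$, because $J$ is convex and even in $a$. Put
$$\pi=aa_1+b\kappa-\Delta_\eta ma_2=\int p\,(p_{a,b}-\Delta_\eta mp).$$
Since $h(x)\le x/(\Delta_\eta m)$, we have $0\le\pi\le aa_1+b\kappa$. The function $F$ depends on $\eta$ only through $a_1\sqrt\eta$, $a_2\Delta_\eta$ and $\kappa\sqrt{\Delta_\eta}$. So (22) gives
$$2\Delta_\eta\,\partial_\eta F=-\frac{aa_1}{\alpha\eta}+\Big(\frac1{2\alpha}-\mathcal C^2\Big)\pi.\tag{25}$$
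At $\eta=0$ we have $a=a_1=0$, and (25) holds without its first term.

### Proof of Result 4

Small constant profiles show that the minimising profile is nonzero. For ridge at $\eta=1$, Result 1 gives a unique state, with
$$(a_1,\kappa)=\frac{(a,b)}{\Delta m+\lambda},\qquad p=p_{a_1,\kappa},\qquad a_2=a_1^2+\kappa^2.$$
In particular $a_1,\kappa>0$.

Every pair $(a_1,\kappa)$ with $\kappa\ge0$ defines a state with profile $p_{a_1,\kappa}$, by von Neumann's inequality. Its energy is the convex function
$$\mathcal D\big(a_1X+\kappa\sqrt\Delta\,G_\perp,\ \kappa\sqrt{\Delta/\tau}\big)+\tfrac\lambda2(a_1^2+\kappa^2).$$
Since $\mathbb E[\xi G_\perp]=\kappa\sqrt\Delta\,m$, its unique minimiser is characterised by
$$s(\Delta m+\lambda)=\Delta/\tau,\qquad\mathbb E[\xi X]=-\lambda a_1,\qquad s^2\|\xi\|_2^2=\kappa^2\Delta/\tau.$$
These equations are equivalent to (8), by the identities $\chi=1-sm$, $\mathbb E[RX]=\Delta a_1-s\mathbb E[\xi X]$ and
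$$\mathbb ER^2=\Delta a_2-2sa_1\mathbb E[\xi X]-2\Delta(1-\chi)\kappa^2+s^2\|\xi\|_2^2.$$

The penalty in Result 4 is at least $\frac\lambda2\int p_T^2$, with equality when $\mathbf a=0$. The matrices constructed in Step 5 have $\mathbf a=0$. So that estimator is w.h.p. a near-minimiser, and Result 3 applies. The first column of $B_0$ is $\sqrt d\,\mathbf a/2$, so $|B_0|\to0$ gives $\|\mathbf a\|\to0$.

In the unpenalised full model, $\pi=0$ and $a_1=a/(\Delta_\eta m)$. Thus (25) excludes $0<\eta<1$. A minimiser with $\eta=0$ could be rescaled to one with $\eta=1$ and $a_1=0$, which is impossible. Hence $\eta=1$.

Finally, the unpenalised minimiser has bounded $\int p_T$ w.h.p. Minimisers with weight decay $\gamma_d\to0$ are therefore near-minimisers of the unpenalised problem. ∎

### Proof of Result 5

Let $\gamma_c=\sup(\log2-F)/(\int p)^{2/3}$, over states with $p\ne0$. Small constant profiles give $\gamma_c>0$. By (10) and (23),
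$$\log2-F\le\min\big(\log2,\ L\textstyle\int p\big),$$
so $\gamma_c<\infty$. The zero profile has energy $\log2$, which gives the stated dichotomy. A nonzero minimiser has $\gamma(\int p)^{2/3}\le L\int p$, proving (a).

The formula in (b) is (5). The function $\frac12(a^2+b^2)-\Delta_\eta mJ$ is the integral of a $\theta$-Lipschitz function of $p_{a,b}$, so it is $\theta$-Lipschitz in $b$. Hence $b-\theta\le\Delta_\eta m\kappa=\tau smb\le\tau b$. Together with Cauchy–Schwarz in the definition of $a$, this gives
$$\theta\ge(1-\tau)b,\qquad a\le\frac{\beta\sqrt\tau}2\sqrt{\frac{\eta\mathcal C^2}{\Delta_\eta}}\;b.\tag{26}$$
Under the condition in (b), it follows that $\theta>a$. Now $p_{a,b}\le a+bp_{0,1}$, and the quarter-circle profile $p_{0,1}$ tends to $0$ at $1$. This proves (b).

For weight decay, $\pi=\theta\int p>0$. If $2\alpha\mathcal C^2>1$, then (25) is negative, so $\eta=1$. The minimum energy is concave in $\gamma$, and $(\int p)^{2/3}$ is a supergradient at every minimiser. Thus $\int p$ is unique outside a countable set of $\gamma$. Result 1 completes (c).

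For (d), we may assume $\eta>0$, so that (25) is at most zero. Using $a_1\le\int p$, we get $2a/\eta\ge(1-2\alpha\mathcal C^2)\theta$. Here $\Delta_\eta\ge\mathcal C^2$, and (26) gives the claim. ∎

### Proof of Result 6

Since $F$ increases with $\tau$, Lemma 2 at one fixed value above $\tau_c$ bounds $a_2$. Hence $\varrho,s,b\to0$, while $m$ stays bounded away from zero. From $a_1\le\sup p\le(a+2b)/(\Delta_\eta m)$, the parameter $a$ also stays bounded away from zero. Eventually $b\kappa<aa_1$, so (25) is negative and $\eta=1$.

As $R-z\to0$ in $L^2$, we have $a\to\beta\mathcal C\,\mathbb E\sigma'(\beta G_{\rm q})=\mathcal C^2$. The functions $h$ are uniformly Lipschitz, so $p-h(a)\to0$ uniformly. By (24), $h(a)\to\bar a$. Therefore
$$a_2\to\bar a^2,\qquad m\to\bar m:=\mathbb E\sigma'(\bar aX),\qquad\tau b^2\to\Delta\,\mathbb E(\sigma(\bar aX)-Y)^2.$$

In each case, $h(x)=h_0+h_1x$ on a neighbourhood of $a$ of fixed size, with bounded coefficients. We have $h_1+h_0/a\to\bar a/\mathcal C^2$. The slope $h_1$ tends to $\bar a/\mathcal C^2$ for ridge, to $k\bar a/\mathcal C^2$ for weight decay, and to $0$ for the cap.

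Let $\mathsf n(a,b)=\int p_{a,b}$. Taking normalised traces gives
$$\int(p_{a,b}^2-a^2)=b^2,\qquad\int(p_{a,b}^2-a^2)^2=2a^2b^2+2b^4.$$
Expanding the square root yields $\mathsf n=a+b^2/(4a)+O(b^3)$. Since $\mathsf n$ is convex and homogeneous, each of its subgradients satisfies $\partial_b\mathsf n=b/(2a)+o(b)$. Euler's identity then gives $\partial_a\mathsf n=1-b^2/(4a^2)+o(b^2)$.

By (5),
$$a_1=h_0\,\partial_a\mathsf n+h_1a,\qquad a_2=h_0^2+2h_0h_1\mathsf n+h_1^2(a^2+b^2).$$
Consequently
$$a_2-a_1^2=\frac{b^2}2\Big[h_1^2+\Big(h_1+\frac{h_0}a\Big)^2\Big]+o(b^2),$$
which gives the three limits.

For the final assertions, fix a ridge penalty, a cap, or a sufficiently small weight decay. A constant profile has energy below $\log2$ by an amount independent of $\tau$. By (23), every limit point $\bar a$ is positive. The relation $h(a)\to\bar a$ becomes, respectively,
$$(\Delta\bar m+\lambda)\bar a=\mathcal C^2,\qquad\bar a=\min\Big(\text{cap level},\frac{\mathcal C^2}{\Delta\bar m}\Big),\qquad\Delta\bar m\bar a=\mathcal C^2-\tfrac23\gamma\bar a^{-1/3}.$$
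The third equation gives $k>1$. Since $\Delta\bar m\bar a=\mathbb E[X\sigma(\bar aX)]$ is strictly increasing in $\bar a$, the first two have unique solutions. The stated choices of $\lambda$ and of the cap level therefore match the gain of weight decay. ∎
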